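# How Much Can Local Adaptation Help? A Three-Halves Law for Component-wise Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

When the conditional distributions of a target have very different scales in different regions, it is natural to let each coordinate update choose its step size locally, for instance by trying a geometric ladder of scales at once. We determine the largest possible benefit, up to logarithmic factors. Suppose that the full conditionals have a bounded number of modes. Consider a random-scan sampler with reversible updates that makes a bounded number of Gaussian tries per octave, on any number of octaves and with any selection rule. If its relaxation time is $N$ updates, then a single-try Metropolis sampler with state-independent increments mixes from a warm start in $N^{3/2}$ updates, up to logarithms. The bound does not involve the dimension, the smoothness of the target or the range of its scales. If the inverse square root of each conditional density is convex, as it is for log-concave conditionals, the bound holds against all reversible updates, including exact Gibbs draws. The exponent $3/2$ is attained by component-wise multiple-try Metropolis run in random order. For general state-independent schedules of updates the exponent is $3$, and this is also attained.

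## 1 Introduction

Many Markov chain Monte Carlo (MCMC) algorithms explore a density $\pi$ on $\mathbf R^d$ by changing one coordinate at a time. The Gibbs sampler draws $x_k$ from the full conditional $\pi(\cdot\mid x_{[-k]})$, where $x_{[-k]}$ collects the other coordinates. The component-wise Metropolis-Hastings (CMH) sampler replaces this draw by a random walk proposal, whose size should match the spread of the conditional. In hierarchical models that spread can vary by orders of magnitude with $x_{[-k]}$, as in the funnel of Neal (2003).

This difficulty has motivated many methods that choose the step size locally. They include slice sampling (Neal, 2003), regional adaptation (Craiu et al., 2009), position-dependent proposals (Livingstone, 2015) and the No-Underrun sampler (Bou-Rabee et al., 2025). Building on Liu et al. (2000) and Casarin et al. (2013), Yang et al. (2016) proposed component-wise multiple-try Metropolis (CMTM). It draws one candidate from each of $m$ scales $2^j$ and selects among them with weights that reward high density and long jumps. They compared it numerically with the obvious non-local alternative, a CMH sampler that picks one of the same scales at random, and found autocorrelation times about ten times smaller. We ask how large such a gain can be when the non-local sampler is also well tuned.

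Existing theory leaves this open. Pozza and Zanella (2024) show that $m$ tries gain at most a factor $m$ in spectral gap; see also Caprio et al. (2025). Their sharper, polylogarithmic bound concerns well-conditioned log-concave targets and a common proposal scale. Comparisons between CMH and Gibbs (Ascolani et al., 2024; Qin et al., 2025) take as input the efficiency of the one-dimensional updates, uniformly or outside a small set. Secchi and Zanella (2025) bound that efficiency when the proposal variances follow the conditional variances. Grazzi et al. (2026) show that randomizing the step size gives robustness to poor tuning. None of these results limits the gain on a general target when the range of scales, and with it $m$, is unrestricted.

We show that there is such a limit. Assume that the conditionals have a bounded number of modes. If a reversible random-scan sampler with a bounded number of tries per octave has relaxation time $N$, then CMH with a fixed mixture of scales mixes from a warm start in $N^{3/2}$ updates, up to logarithms (Theorem 2). Put differently, if the best fixed mixture needs $T$ updates, no ladder and no selection rule can bring this much below $T^{2/3}$. For a class of conditionals containing all log-concave densities and the Cauchy density, the restriction on the tries can be dropped, so the result also bounds the price of replacing Gibbs by Metropolis. The target itself need not be log-concave.

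The idea is that a target cannot both have widely varying scales and be easy for a component-wise sampler. We prove that one update changes any marginal density of $\pi$ by a factor that is bounded in probability (Theorem 1). Hence $\log\pi(x_k\mid x_{[-k]})$ moves in steps of order one. A reversible chain carries it a distance of about $\sqrt N$ in $N$ steps. If $N$ steps suffice to mix, only about $\sqrt N$ octaves can matter, and choosing blindly among them loses a factor of about $\sqrt N$.

Section 2 describes the samplers and the assumptions. Section 3 proves the comparison. Section 4 gives examples showing that its exponents are exact, and Section 5 discusses its scope.

## 2 Component-wise Samplers

### 2.1 Algorithms

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

An *update of coordinate $k$* is a $\pi$-reversible Markov kernel that changes only $x_k$. On each line parallel to the $k$th axis it acts as a kernel $Q$ on $\mathbf R$, reversible for the conditional density. The update has *intensity at most* $\Lambda\ge1$ if, on every such line,

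$$
Q(y,E)\le \Lambda\int_E\frac{dz}{|z-y|}\qquad\text{whenever } y\notin E. \tag{2.1}
$$

This expresses that about $\Lambda$ tries are made per octave, with no limit on the number of octaves. If $\varphi$ is the standard normal density, comparing a unimodal sum with an integral gives

$$
\sum_{j\in\mathbf Z}2^{-j}\varphi(2^{-j}z)\le\frac1{|z|}\Big(\varphi(1)+\frac1{2\log 2}\Big)<\frac1{|z|}. \tag{2.2}
$$

So CMTM on a dyadic ladder has intensity at most $1$, whatever its length and its weights. A geometric ladder with $r\ge1$ rungs per octave has intensity at most $r$. A Metropolis-Hastings update with a symmetric unimodal proposal has intensity at most $1$, however its scale depends on the state.

A density $p$ on $\mathbf R$ has *at most $K$ modes* if each level set $S_u=\{p>u\}$, $u>0$, is a union of at most $K$ intervals. We write $\ell(u)=|S_u|$ for its Lebesgue measure. We work under either of two assumptions.

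**(A1)** Every full conditional has at most $K$ modes, and every update has intensity at most $\Lambda$.

**(A2)** For every full conditional $p$, the function $p^{-1/2}:\mathbf R\to(0,\infty]$ is convex. The updates are arbitrary. In this case we set $K=\Lambda=1$.

The Gaussian mixtures, the banana-shaped density and the variance components model of Yang et al. (2016) all have $K\le2$. Assumption (A2) allows log-concave conditionals, Student conditionals with at least one degree of freedom, and inverse gamma conditionals with shape at least one.

A *sampler* applies a sequence of updates. The sequence may be random, but it is drawn independently of the chain. The sampler is a *random scan* if the updates are independent and identically distributed.

The non-local competitor is a *ladder mixture*. It picks a coordinate $k$ with fixed probabilities, picks $\sigma$ uniformly from a fixed set of $m_k$ consecutive powers of two, proposes $N(x_k,\sigma^2)$, and applies the Metropolis rule. Each step costs one evaluation of $\pi$.

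### 2.2 Measures of Efficiency

Time is counted in single-coordinate updates. A law $\nu$ is *$M$-warm* if $d\nu/d\pi\le M$. For a kernel $R$, let $\tau(R;M,\epsilon)$ be the least $t$ such that $\|\nu R^t-\pi\|_{TV}\le\epsilon$ for every $M$-warm $\nu$. The Dirichlet form of a reversible kernel $P$ is

$$
\mathcal E_P(f)=\tfrac12E\{f(X')-f(X)\}^2,\qquad X\sim\pi,\quad X'\sim P(X,\cdot).
$$

A sampler *decorrelates in $N$ updates with tolerance* $\beta$ if, when $X_0\sim\pi$,

$$
\operatorname{Cov}\{f(X_0),f(X_N)\}\le\tfrac12\operatorname{Var}_\pi f+\beta\qquad\text{for all } f:\mathbf R^d\to[0,1]. \tag{2.3}
$$

This follows from either usual notion of fast convergence. A random scan with spectral gap $\gamma$, and so with relaxation time $1/\gamma$, satisfies (2.3) with $\beta=0$ for every odd $N\ge1/\gamma$. Any sampler that is within total variation $\beta$ of $\pi$ after $N$ updates from every $2$-warm start also satisfies it, as the initial density $1+f-E_\pi f$ shows.

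Let $\lambda_k$ be the expected proportion of the $N$ updates that concern coordinate $k$. Call two distinct coordinates *neighbours* unless they are conditionally independent given the rest. Let $\lambda_k^+$ be the sum of $\lambda_j$ over $k$ and its neighbours, and put

$$
\rho=\sum_k\lambda_k\lambda_k^+\le1 .
$$

If all coordinates are updated equally often and have $\Delta$ neighbours on average, then $\rho=(1+\Delta)/d$.

## 3 Comparison with a Fixed Mixture of Scales

### 3.1 One Update Cannot Change a Marginal Density by Much

We start with a relative of the weak-type maximal inequality on the line.

**Lemma 1.** *Let $J=(a,b)$ be a random bounded non-empty interval. Given $J$, let $Y$ and $Z$ be independent and uniform on it. Let $h(y)=E\{1_J(y)/|J|\}$ be their marginal density. Then $P\{h(Z)\le\delta h(Y)\}\le2\delta$ for all $\delta>0$.*

*Proof.* Almost surely $0<h(Y)<\infty$. For such a value $y$, the conditional law of $J$ given $Y=y$ is

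$$
P_y(J\in\cdot)=\frac1{h(y)}E\big[1\{J\in\cdot\}\,1_J(y)/|J|\big].
$$

For $z\ge y$, keeping only the intervals that contain $y$ gives $h(z)\ge h(y)P_y(b>z)$. Put $G(s)=P_y(b\ge s)$. Since $Z<b$, we have $h(Z)\ge h(y)G(b)$ whenever $Z\ge y$. Moreover $P_y\{G(b)\le\delta\}\le\delta$, as for the upper tail function of any random variable. The case $Z<y$ is the same with the left endpoint. ∎

In the next theorem $\Theta$ stands for the coordinates that are integrated out. Nothing is assumed about how the conditionals depend on it, beyond measurability.

**Theorem 1.** *Let $\Theta$ be a random element. Given $\Theta$, let $Y$ have a density $p_\Theta$ with at most $K$ modes, and let $Y'\sim Q_\Theta(Y,\cdot)$, where $Q_\Theta$ is $p_\Theta$-reversible and satisfies (2.1). If $q$ is the marginal density of $Y$, then*

$$
P\big\{|\log q(Y')-\log q(Y)|>t\big\}\le C\sqrt{K\Lambda}\,e^{-t/50}\qquad\text{for all } t>0 .
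$$

*Proof.* Put $\eta=e^{-t/25}$. We may assume $K\Lambda\eta\le1/2$, since otherwise the bound is trivial.

We first work conditionally on $\Theta$ and drop it from the notation. Given $(Y,Y')$, draw $U$ and $U'$ independently and uniformly from $(0,p(Y))$ and $(0,p(Y'))$. The pairs $(Y,U)$ and $(Y',U')$ are exchangeable, and given $U$ the point $Y$ is uniform on $S_U$. Let $I$ be the component of $S_U$ containing $Y$, and define $I'$ likewise. Given $I$, the point $Y$ is uniform on $I$. Write $\ell=\ell(U)$ and $\ell'=\ell(U')$. We bound three probabilities.

(i) Since $S_U$ has at most $K$ components, $P(|I|<\eta\ell)\le K\eta$.

(ii) Given $U$, let $E$ be the union of the sets $S_u$ with $\ell(u)\le\eta\ell$. It is itself a level set, so it has at most $K$ components, and $|E|\le\eta\ell$. If $\ell'\le\eta\ell$ then $Y'\in E$. For $r>0$, the point $Y$ is within distance $r$ of $E$ with conditional probability at most $\eta+2Kr/\ell$. Otherwise (2.1) gives $Q(Y,E)\le\Lambda\eta\ell/r$. Taking $r=\ell\sqrt{\Lambda\eta/K}$ yields

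$$
P(\ell'\le\eta\ell)\le\eta+3\sqrt{K\Lambda\eta}.
$$

(iii) By (2.1), $P(Y'\in S_U,\ |Y'-Y|>\ell/\eta)\le\Lambda\eta$.

The same bounds hold with primed and unprimed variables exchanged. Also, at least one of $Y'\in S_U$ and $Y\in S_{U'}$ always holds. Hence there is an event $\Omega$ with $P(\Omega^c)\le C\sqrt{K\Lambda\eta}$ on which

$$
\eta\ell\le|I|\le\ell,\qquad \eta\ell'\le|I'|\le\ell',\qquad \eta\le\ell/\ell'\le\eta^{-1},\qquad |Y-Y'|\le\eta^{-2}\ell' .
$$

Let $J$ and $J'$ be the open intervals concentric with $I$ and $I'$ and $\kappa=5\eta^{-3}$ times as long. On $\Omega$, every point of $I$ is within $2\eta^{-2}\ell'\le2\eta^{-3}|I'|$ of $Y'$. Therefore

$$
I\subset J'\quad\text{and}\quad|I|\ge\eta^2|I'|\qquad\text{on }\Omega. \tag{3.1}
$$

From now on we also average over $\Theta$. The intervals $J$ and $J'$ have the same law. Let $h(y)=E\{1_J(y)/|J|\}$, and let $\Gamma$ be the set of pairs $(y,z)$ for which $h(y)/h(z)\notin[\eta^9,\eta^{-9}]$. Lemma 1 gives

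$$
E\Big[|J|^{-2}\iint_{J\times J}1_\Gamma\Big]\le4\eta^9 .
$$

Given everything so far, draw $Z$ uniformly from $I$. Then $P\{(Y,Z)\in\Gamma\}\le4\kappa^2\eta^9\le100\eta$. By (3.1), and because $Y'$ is uniform on $I'$ given $I'$,

$$
P\{\Omega,\ (Y',Z)\in\Gamma\}
\le E\Big[\frac1{\eta^2|I'|}\int_{J'}1_\Gamma(Y',z)\,dz\Big]
\le\frac{\kappa^2}{\eta^2}\cdot4\eta^9=100\eta .
$$

Thus $|\log h(Y)-\log h(Y')|\le18\log(1/\eta)$ outside an event of probability $C\sqrt{K\Lambda\eta}$.

Finally, $q(y)=E\{1_I(y)/|I|\}\le\kappa h(y)$ almost everywhere, and $E\{h(Y)/q(Y)\}\le1$. So with probability at least $1-2\eta$, the ratio $h/q$ lies in $[\kappa^{-1},\eta^{-1}]$ at both $Y$ and $Y'$. Outside all these exceptional events,

$$
|\log q(Y')-\log q(Y)|\le18\log(1/\eta)+\log(5\eta^{-4})\le25\log(1/\eta)=t. \qquad ∎
$$

### 3.2 Fast Samplers Meet Few Scales

We measure the local scale of coordinate $k$ through

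$$
\phi_k(x)=\log\pi(x_k\mid x_{[-k]})=\log\pi(x)-\log\pi_{[-k]}(x_{[-k]}),
$$

where $\pi_{[-k]}$ is the marginal density of the other coordinates.

Let $X\sim\pi$, and let $X'$ result from an update of coordinate $j$ under (A1). Theorem 1 bounds the change in $\log\pi$ if we condition on $X_{[-j]}$ and take $\Theta$ constant. The second term does not change when $j=k$. When $j\ne k$, Theorem 1 bounds its change if we condition on the coordinates other than $j,k$ and take $\Theta=X_k$. Hence

$$
P\{|\phi_k(X')-\phi_k(X)|>t\}\le C\sqrt{K\Lambda}\,e^{-t/100}. \tag{3.2}
$$

If $j$ is neither $k$ nor a neighbour of $k$, then $\phi_k(X')=\phi_k(X)$ almost surely.

The next step adapts the classical derivation of exponential tails from a Poincaré inequality (see Aida and Stroock, 1994).

**Lemma 2.** *Let $P=\sum_j\lambda_jQ_j$, where $Q_j$ updates coordinate $j$, and assume (A1). Suppose that, for some $B\ge1$ and $0<\eta\le1/4$,*

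$$
\operatorname{Var}_\pi f\le B\,\mathcal E_P(f)+\eta\qquad\text{for all } f:\mathbf R^d\to[0,1]. \tag{3.3}
$$

*If $\mu_k$ is a median of $\phi_k$, then $\pi(|\phi_k-\mu_k|\ge w_k)\le16\eta$, where*

$$
w_k=C\sqrt{1+B\lambda_k^+}\;\log(K\Lambda B/\eta)\,\log(1/\eta).
$$

*Proof.* Choose $t=C\log(K\Lambda B/\eta)$ so that the right side of (3.2) is at most $\eta/B$. Put $L=4t\sqrt{1+B\lambda_k^+}$ and $w_k=L\log(1/\eta)$, and define

$$
g=\min\big\{1,\ \exp[(\phi_k-\mu_k-w_k)/L]\big\}.
$$

If $|\phi_k(X')-\phi_k(X)|\le t$, then $|g(X')-g(X)|\le(e^{t/L}-1)g(X)\le2tg(X)/L$. Only $k$ and its neighbours contribute to the Dirichlet form, so

$$
B\,\mathcal E_P(g)\le\frac{B\lambda_k^+}{2}\Big(\frac{4t^2}{L^2}E_\pi g^2+\frac\eta B\Big)\le\frac18E_\pi g^2+\frac\eta2 .
$$

The number $\eta$ is a median of $g$, and a mean is within one standard deviation of a median. Using (3.3),

$$
E_\pi g^2\le3\operatorname{Var}_\pi g+2\eta^2\le\tfrac38E_\pi g^2+5\eta .
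$$

Therefore $\pi(\phi_k\ge\mu_k+w_k)\le E_\pi g^2\le8\eta$. The same argument applies to $-\phi_k$. ∎

**Remark.** Lemma 2 is an obstruction in its own right. Fix $K$ and $\Lambda$, and take $\eta=1/100$. If some $\phi_k$ has interquartile range $w$, with $w$ large, then every random scan satisfying (A1) has relaxation time at least of order $w^2/\log^2w$. Slow mixing is thus forced by the variation of scales alone.

### 3.3 Which Rungs Are Needed?

We next show that rungs far from the reciprocal of the conditional density can be discarded.

**Lemma 3.** *Let $p$ have at most $K$ modes, and let $Q$ be $p$-reversible with intensity at most $\Lambda$. Let $0<a\le b$ and $0<\eta\le1/4$. Let $R$ be the one-dimensional ladder mixture for $p$ with rungs $\sigma_1<\dots<\sigma_m$, where*

$$
\sigma_1\le\frac{\eta}{Kb},\qquad\sigma_m\ge\frac{\Lambda}{a\eta}.
$$

*Then, for $Y\sim p$ and every $f:\mathbf R\to[0,1]$,*

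$$
\mathcal E_Q(f)\le C\Lambda m\,\mathcal E_R(f)+C\eta+C\,P\{p(Y)\notin[a,b]\}.
$$

*Proof.* Let $r$ be the density of the proposed increment of $R$, so that

$$
\mathcal E_R(f)=\tfrac12\iint\min\{p(y),p(z)\}\,r(z-y)\,\{f(y)-f(z)\}^2\,dy\,dz .
$$

Using the smallest rung that is at least $|z|$, we get

$$
r(z)\ge\frac{c}{m\max(|z|,\sigma_1)}\qquad\text{for }|z|\le\sigma_m. \tag{3.4}
$$

Let $Y'\sim Q(Y,\cdot)$. We split $\mathcal E_Q(f)$ according to the length of the jump.

*Jumps with $\sigma_1\le|Y'-Y|\le\sigma_m$.* By (2.1) and reversibility, the density of $(Y,Y')$ off the diagonal is at most $\Lambda\min\{p(y),p(z)\}/|y-z|$. By (3.4), these jumps contribute at most $C\Lambda m\,\mathcal E_R(f)$.

*Jumps longer than $\sigma_m$.* The set $\{p\ge a\}$ has measure at most $1/a$. By (2.1), a long jump lands in it with probability at most $\Lambda/(a\sigma_m)\le\eta$. Long jumps therefore have probability at most $\eta+P\{p(Y)<a\}$.

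*Jumps shorter than $\sigma_1$.* Call $y$ regular if $p(z)\ge p(y)/2$ whenever $|z-y|\le2\sigma_1$. Draw $U$ uniformly from $(0,p(Y))$, so that $(Y,U)$ has density one under the graph of $p$. If $Y$ is irregular and $U>p(Y)/2$, then $Y$ is within $2\sigma_1$ of an endpoint of its component of $S_U$. At each level such points have measure at most $4K\sigma_1$. Hence

$$
P\{Y\text{ irregular},\ p(Y)\le b\}\le8K\sigma_1b\le8\eta,
$$

and the same holds for $Y'$. Now put

$$
H(y)=\frac1{\sigma_1}\int_{|z-y|\le2\sigma_1}\{f(y)-f(z)\}^2dz .
$$

If $|y-y'|<\sigma_1$, passing through a uniform point of $(y-\sigma_1,y+\sigma_1)$ gives $\{f(y)-f(y')\}^2\le H(y)+H(y')$. So short jumps between regular points contribute at most $E[H(Y)1\{Y\text{ regular}\}]$. Since $2\sigma_1\le\sigma_m$, regularity and (3.4) bound this by $Cm\,\mathcal E_R(f)$.

Each remaining jump contributes at most its probability, because $0\le f\le1$. ∎

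### 3.4 Updates of Unbounded Intensity

To treat (A2) we use the ideal slice update. It draws $U$ uniformly from $(0,p(Y))$ and then a uniform point of $S_U$. Its Dirichlet form is $E\operatorname{Var}\{f(Y)\mid U\}$. For unimodal $p$ it has intensity at most $1$, since an interval containing $y$ and $z$ has length at least $|y-z|$.

The following proof uses the contraction method of Natarovskii et al. (2021). Related bounds for slice samplers are given by Power et al. (2024).

**Lemma 4.** *If $\psi=p^{-1/2}$ is convex, then every $p$-reversible kernel $Q$ satisfies $\mathcal E_Q(f)\le18\,E\operatorname{Var}\{f(Y)\mid U\}$.*

*Proof.* Since $\mathcal E_Q(f)\le2\operatorname{Var}_pf$, it suffices to prove that

$$
\operatorname{Var}E\{f(Y)\mid U\}\le\tfrac89\operatorname{Var}_pf. \tag{3.5}
$$

Put $W=U^{-1/2}$ and $s(w)=|\{\psi<w\}|$. On $(\inf\psi,\infty)$ the function $s$ is finite, non-decreasing and concave. Along the slice sampler, $W$ is a Markov chain with transition

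$$
w\mapsto\zeta^{-1/2}\,\Psi_\xi(w),\qquad\Psi_\xi(w)=\inf\{v:s(v)\ge\xi s(w)\},
$$

where $\xi$ and $\zeta$ are independent and uniform on $(0,1)$. For $\delta>0$ and $\Psi_\xi(w)<v\le w$, concavity gives

$$
s(v+\xi\delta)\ge s(v)+\xi\{s(w+\delta)-s(w)\}\ge\xi s(w+\delta).
$$

So the non-decreasing map $\Psi_\xi$ is $\xi$-Lipschitz. The transition operator $T$ of this chain therefore multiplies $\frac12$-Hölder constants by at most $E\xi^{1/2}\,E\zeta^{-1/4}=8/9$.

The variable $U$ has density $s(u^{-1/2})$, and $s$ grows at most linearly, so $EW^{1/2}<\infty$. It follows that $\operatorname{Cov}(g,T^ng)=O((8/9)^n)$ for every bounded $\frac12$-Hölder function $g$. Such functions are dense in $L^2$. Also $T=\Pi\Pi^*$ is positive and self-adjoint, where $\Pi f=E\{f(Y)\mid W\}$. The spectral theorem gives $\|\Pi\|^2=\|T\|\le8/9$ on functions of mean zero, which is (3.5). ∎

### 3.5 The Three-Halves Law

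**Theorem 2.** *Consider a sampler satisfying (A1) or (A2). Put $N_*=N$ if it is a random scan and $N_*=N^2$ otherwise. Let $M\ge1$ and $0<\epsilon\le1/4$, and suppose that the sampler decorrelates in $N$ updates with tolerance $\beta\le c\,\epsilon^2/(M^2N_*)$. Then there is a ladder mixture $R$ with*

$$
\tau(R;M,\epsilon)\le C\Lambda\,N_*\sqrt{1+\rho N_*}\;\log\Big(\frac{K\Lambda NM}{\epsilon}\Big)\log^2\Big(\frac{NM}{\epsilon}\Big). \tag{3.6}
$$

*In particular, up to these logarithms, $R$ mixes in $\Lambda N^{3/2}$ updates if the sampler is a random scan, and in $\Lambda N^3$ updates in general.*

*Proof.* Let $P=\sum_k\lambda_kQ_k$ be the expected average of the first $N$ updates. Each $Q_k$ is an update of coordinate $k$, and averaging preserves (2.1). For $f$ with values in $[0,1]$,

$$
\tfrac12\operatorname{Var}_\pi f-\beta\le\tfrac12E\{f(X_N)-f(X_0)\}^2\le N_*\,\mathcal E_P(f). \tag{3.7}
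$$

The first inequality is (2.3). For a random scan, the second follows from the spectral theorem and $1-x^N\le N(1-x)$ on $[-1,1]$. In general it is the Cauchy-Schwarz inequality applied to the $N$ increments.

Under (A2), replace each $Q_k$ by the ideal slice update. By Lemma 4 this costs a factor of at most $18$, and (A1) then holds with $K=\Lambda=1$. In both cases put

$$
B=36N_*,\qquad\eta=\frac{\epsilon^2}{C_1M^2B},
$$

where the absolute constant $C_1\ge1$ is chosen below. With $c=1/(72C_1)$ we have $2\beta\le\eta$, so (3.3) holds.

Take $\mu_k$ and $w_k$ from Lemma 2. Let $R_k$ use the shortest ladder allowed by Lemma 3 for $a=e^{\mu_k-w_k}$ and $b=e^{\mu_k+w_k}$. This ladder does not depend on the state, and it has $m_k\le Cw_k$ rungs. Apply Lemma 3 on each line, average over $x_{[-k]}$ and use Lemma 2. This gives

$$
\mathcal E_{Q_k}(f)\le C\Lambda m_k\,\mathcal E_{R_k}(f)+C\eta .
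$$

Put $\bar m=\sum_k\lambda_km_k$ and $R=\bar m^{-1}\sum_k\lambda_km_kR_k$. By Jensen's inequality,

$$
\bar m\le C\sqrt{1+\rho B}\,\log(K\Lambda B/\eta)\log(1/\eta). \tag{3.8}
$$

Substitute the bounds on $\mathcal E_{Q_k}$ into (3.3). The additive error is at most $CB\eta$, with $C$ independent of $C_1$. For $C_1$ large enough we obtain

$$
\operatorname{Var}_\pi f\le B'\,\mathcal E_R(f)+(\epsilon/M)^2,\qquad B'=C\Lambda B\bar m. \tag{3.9}
$$

The rest is the standard use of a weak Poincaré inequality (Andrieu et al., 2022). Metropolis kernels with Gaussian increments are positive operators (Baxendale, 2005, Lemma 3.1), and hence so is $R$. Let $\nu$ be $M$-warm, and put $f_t=M^{-1}d(\nu R^t)/d\pi$ and $v_t=\operatorname{Var}_\pi f_t$. Then $0\le f_t\le1$ and $f_{t+1}=Rf_t$. Positivity and (3.9) give

$$
v_t-v_{t+1}\ge\mathcal E_R(f_t)\ge\{v_t-(\epsilon/M)^2\}/B'.
$$

Thus $v_t\le(\epsilon/M)^2+e^{-t/B'}$. Since $\|\nu R^t-\pi\|_{TV}\le M\sqrt{v_t}/2$, the distance is at most $\epsilon$ once $t\ge2B'\log(M/\epsilon)$. Together with (3.8), this proves (3.6). ∎

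**Remark.** The ladders can be chosen without knowing the target. For every coordinate, give the rung $2^j$, $j\in\mathbf Z$, a weight proportional to $1/\{(1+|j|)\log^2(2+|j|)\}$, and select coordinates with probabilities $\lambda_k$. Lemma 3 uses the proposal only through (3.4). The proof therefore gives the mixing time $C\Lambda N_*D\log^2(D)\log(M/\epsilon)$, where $D=2+\max_k(|\mu_k|+w_k)$.

**Remark.** The moves need not be parallel to the axes. Suppose that a direction is drawn from a fixed law at each step, and that (A1) holds along the corresponding lines. For a unit vector $v$, put $\phi_v(x)=\log\pi(x)-\log\int\pi(x+tv)\,dt$. Inequality (3.2) involves only two directions at a time, so it follows from a linear change of coordinates. Replacing sums over $k$ by integrals over $v$ gives (3.6), with $\rho=1$, for a random walk Metropolis sampler with a fixed increment law.

## 4 Examples

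### 4.1 A Staircase Funnel

Fix $n\ge2$. Put $F_i=[2^i,2^{i+1})$ and $G_i=[2^{-i},2^{1-i})$, and let $\pi$ be uniform on

$$
\mathcal S=\bigcup_{i=1}^{4n}H_i,\qquad H_i=(F_i\cup F_{i+1})\times G_i .
$$

The rectangles $H_i$ are disjoint and have area $3$. All horizontal and vertical sections of $\mathcal S$ are intervals. The full conditionals are thus uniform, and they satisfy (A2).

By CMTM we mean the update of Yang et al. (2016), with weights $\pi(z\mid x_{[-k]})\,|z-x_k|^\alpha$ for a fixed $\alpha>0$. It stays put if all weights vanish. Those authors use $\alpha=2.9$.

**Theorem 3.** *On this target the following hold.*

*(a) Every random walk Metropolis kernel $R$ on $\mathbf R^2$ with a fixed symmetric increment law, and in particular every ladder mixture, has $\tau(R;4,1/4)\ge cn^3$.*

*(b) Uniform random-scan CMTM with scales $2^j$, $|j|\le4n+2$, has absolute spectral gap at least $c_\alpha n^{-2}$, where $c_\alpha>0$ depends only on $\alpha$.*

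*(c) There is a sampler that alternates between the two coordinates, has intensity at most $3$, and decorrelates in $Cn$ updates with tolerance zero.*

*Hence neither of the exponents $3/2$ and $3$ in Theorem 2 can be lowered.*

*Proof.* (a) Let $f(x,y)=\log x$. Since $xy<8$ on $\mathcal S$, the vertical section at $x$ has length at most $8/x$. An increment whose first coordinate is $\pm z$, with $z>0$, therefore contributes to $\mathcal E_R(f)$ at most

$$
\frac1{2|\mathcal S|}\int_0^\infty\frac{8\log^2(1+z/x)}{x+z}\,dx=\frac1{3n}\int_0^\infty\frac{s^2}{e^s-1}\,ds\le\frac1n .
$$

So $\mathcal E_R(f)\le1/n$ for every increment law. As in (3.7), the stationary chain satisfies $E\{f(X_t)-f(X_0)\}^2\le2t/n$.

Start from $\pi$ conditioned on $H_1\cup\dots\cup H_n$, which is $4$-warm. To reach $H_{2n+1}\cup\dots\cup H_{4n}$, the value of $f$ must rise by at least $(n-1)\log2$. By Markov's inequality, the chain is in this set at time $t$ with probability at most $Ct/n^3$. The set has mass $1/2$, which proves (a).

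(b) Consider a section of length $l$, and scale the weights so that the density on it is one. The ladder has a rung in $[l,2l)$, which proposes a move from any $y$ to any $z$ in the section with density at least $\varphi(1)/(2l)$. Let $\Sigma$ and $\Sigma'$ be the total weights of the other candidates and of the other reference points. The move is selected and accepted with probability

$$
E\,\frac{|z-y|^\alpha}{|z-y|^\alpha+\max(\Sigma,\Sigma')} .
$$

By (2.2), both $\Sigma$ and $\Sigma'$ have mean at most $2l^\alpha/\alpha$. By Jensen's inequality, the transition density is then at least $c_\alpha/l$ whenever $|z-y|\ge l/8$. Given any two points, at least half of the section is that far from both. So two steps dominate a fixed multiple of the uniform law, and the update has norm at most $1-c_\alpha$ on functions of mean zero on the section.

The spectrum of the random scan $P$ is therefore bounded below by $-1+c_\alpha$, and

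$$
\mathcal E_P(f)\ge c_\alpha E_\pi e,\qquad e=\{f-E(f\mid x)\}^2+\{f-E(f\mid y)\}^2 .
$$

It remains to show that $\operatorname{Var}_\pi f\le Cn^2E_\pi e$. Put $V_i=F_{i+1}\times(G_i\cup G_{i+1})$. The rectangles $H_1,V_1,H_2,\dots,H_{4n}$ have area $3$. Consecutive ones overlap in area at least $1$, and each point lies in at most two of them.

For such a rectangle $A$, let $f_A$ be the mean of $f$ on it. Tensorization of variance gives $\int_A(f-f_A)^2\le\int_Ae$. Hence $(f_A-f_{A'})^2\le2\int_Ae+2\int_{A'}e$ for consecutive rectangles. Summing along the chain with the Cauchy-Schwarz inequality gives $(f_A-f_{H_1})^2\le Cn\int_{\mathcal S}e$ for every $A$. It follows that $\int_{\mathcal S}(f-f_{H_1})^2\le Cn^2\int_{\mathcal S}e$.

(c) We embed a persistent walk of the kind studied by Diaconis et al. (2000). Let $D_{2i-1}=F_i\times G_i$. Cut $F_{i+1}\times G_i$ into four equal quadrants, and let $D_{2i}$ be the union of two opposite ones. Then $D_{2i-1}$ and $D_{2i}$ have horizontal sections of equal length. For $i<4n$, the sets $D_{2i}$ and $D_{2i+1}$ have vertical sections of equal length.

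The *horizontal swap* moves a point of $D_{2i-1}$ to a uniform point of $D_{2i}$ on the same horizontal line, and conversely. The *vertical swap* does the same for $D_{2i}$ and $D_{2i+1}$ along vertical lines. All other points stay put. Both updates are reversible and have intensity at most $3$. Applied in turn, they permute $D_1,\dots,D_{8n}$ in a single cycle.

Let each sweep update the vertical coordinate first. Draw $j$ uniformly from $\{0,\dots,8n-1\}$. A *round* consists of a Gibbs sweep, $j$ sweeps of swaps, $8n-j$ idle sweeps and another Gibbs sweep. Gibbs updates have intensity at most $1$ on this target.

From any point of $H_i$, a Gibbs sweep dominates one third of the uniform law on $H_i$. The first sweep thus ends in one of the sets $D_1,\dots,D_{8n}$ with probability at least $2/9$. The swaps then move the point to a uniformly chosen one of these sets, and so to a uniformly chosen $H_i$. After the last sweep its law dominates $\frac2{27}\pi$. Each round therefore has norm at most $25/27$ on functions of mean zero in $L^2(\pi)$, and ten independent rounds give (2.3) with $\beta=0$. ∎

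**Remark.** In (b), CMTM uses $m=8n+5$ tries and beats every fixed random walk by a factor of order $m$. The dependence on $\rho$ in (3.6) is also needed. On a product of $d/2$ staircases, CMTM decorrelates in $N=O_\alpha(dn^2)$ updates, and $\rho=2/d$. Any ladder mixture gives some copy a share of at most $2/d$ of its updates. By the proof of (a) it needs $cdn^3$ updates, which is of order $N\sqrt{\rho N}$.

### 4.2 A Comb

The factors $\Lambda$ and $\log K$ in (3.6) cannot be removed either.

**Theorem 4.** *For all $K\ge1$ and $\Lambda\ge1$, there are a density on $\mathbf R$ and an update satisfying (A1) with spectral gap at least $c$, such that every random walk Metropolis kernel $R$ with a fixed symmetric increment law has $\tau(R;4,1/4)\ge c\Lambda\log(2K)$.*

*Proof.* Put $h=2\Lambda\log_2(2K)$. Divide $[0,1)$ into $K$ equal cells, let $E$ consist of the first fraction $1/h$ of each cell, and put $E'=[0,1)\setminus E$. Take the unnormalized density $p=h1_E+1_{E'}$. It has $K$ modes, and $1/3\le\pi(E')\le1/2$.

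For $y,z\in[0,1)$, let $a(y,z)=\Lambda/\max(|y-z|,1/K)$ if exactly one of the points is in $E$. Let $a=1$ on $E'\times E'$ and $a=0$ on $E\times E$. Summing over cells shows that $\int a(y,z)\,dz$ lies between $ch$ and $Ch$ for $y\in E$, and is at most $C$ for $y\in E'$. So for a small absolute constant $c_0$, the off-diagonal density $c_0a(y,z)/p(y)$ defines a reversible kernel $Q$ of intensity at most $\Lambda$.

Let $\bar f$ be the mean of $f$ on $E'$. The pairs in $E'\times E'$ give $\int_{E'}(f-\bar f)^2\le C\mathcal E_Q(f)$. The bounds on the row sums then give

$$
h\int_E(f-\bar f)^2\le C\iint_{E\times E'}a(y,z)\big[\{f(y)-f(z)\}^2+\{f(z)-\bar f\}^2\big]\,dy\,dz\le C\mathcal E_Q(f).
$$

Hence $Q$ has spectral gap at least $c$.

A random walk Metropolis kernel accepts a move from $E$ to $E'$ with probability $1/h$. Started from $\pi$ conditioned on $E$, it is therefore at distance at least $1/3-t/h$ from $\pi$ at time $t$. This gives $\tau(R;4,1/4)\ge h/12$. ∎

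## 5 Conclusion and Discussion

The advantage of CMTM over a mixture of scales, observed by Yang et al. (2016), can grow linearly with the number of tries, even against the best fixed random walk. Under (A1) with bounded $K$ and $\Lambda$, however, a large advantage occurs only when both samplers are slow. A random scan that gains a factor $g$ must itself need about $g^2$ updates, up to logarithms. On the staircase funnel, CMTM achieves this largest possible gain. General schedules can add a further square-root speed-up, the same amount that is available from lifting a Markov chain (Chen et al., 1999).

Theorem 2 has limits. It concerns warm starts and moves along lines, and it says nothing about exact draws from multivariate blocks. It applies to each kernel that an adaptive algorithm may use, but not to the transient effect of changing kernels according to the history of the chain. We have not optimized the constants or the logarithmic factors. Finally, the sampler that attains the exponent $3$ was built for its target. We do not know whether fixed-order CMTM, with its usual weights and a dyadic ladder, can exceed the exponent $3/2$.
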